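# A Cubic Trade-off Between Function Values and Matrix-Vector Products in High-Dimensional Derivative-Free Convex Optimization with Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex 1-Lipschitz function over the Euclidean unit ball of $\mathbb R^n$ subject to $Ax=0$, where $\dim\ker A\le k$. The function is available through its values and $A$ through matrix-vector products. For well-conditioned $A$, zeroth-order sliding reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ products and $O(n/\varepsilon^2)$ values, whereas $O(k/\varepsilon^2)$ values suffice if products are free. We show that the two smaller counts cannot in general be attained together. With $N$ products, the optimal number of values is
$$\frac{k}{\varepsilon^2}+\frac{n}{N^3\varepsilon^4}$$
up to powers of $\ln n$. This holds when the condition number of $A^\top A$ is at most $2$, $\varepsilon^{-1}\ln n\lesssim N\lesssim\varepsilon^{-2}/\ln n$ and $k\gtrsim(N\ln n)^4$. The lower bound covers all randomized methods, even when every answer is an exact real number. The upper bound holds in all dimensions, and for every condition number $\chi$ at the cost of a factor $\sqrt\chi$ in the number of products.

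## 1 Introduction

This paper is about the problem
$$f^*=\min_{x\in X}f(x),\qquad X=\{x\in\mathbb R^n:\ Ax=0,\ \|x\|_2\le1\},\tag{1}$$
where $f$ is convex and 1-Lipschitz. A method can evaluate $f$ and can multiply vectors by $A$ and $A^\top$. Such problems arise when a black-box objective is subject to linear relations that are too large to eliminate. These relations may leave only $k\ll n$ degrees of freedom. For a Lipschitz constant $M$ and a radius $D$, replace $\varepsilon$ by $\varepsilon/(MD)$ throughout.

There are two natural approaches to (1).

1. Penalize the constraints and use the Zeroth-Order Sliding Algorithm (zoSA) of Beznosikov, Gorbunov and Gasnikov [2], which builds on Lan's gradient sliding [12]. This takes $O(\sqrt\chi/\varepsilon)$ products and $O(\sqrt\chi/\varepsilon+n/\varepsilon^2)$ values, where $\chi$ is the condition number of $A^\top A$.
2. Run a two-point method [7, 17] inside $\ker A$. This takes only $O(k/\varepsilon^2)$ values, but many more products.

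The idea behind sliding is that each oracle should be called only as often as if the other one were free. For well-conditioned $A$, this suggests a method with about $1/\varepsilon$ products and $k/\varepsilon^2$ values. We ask whether such a method exists and, if not, how the two budgets can be exchanged.

Earlier work does not answer this question. Randomized smoothing gives methods with $O(n^{1/4}/\varepsilon)$ iterations [6, 8], and Abronin et al. [1] bound the number of products for a gradient-free method with affine constraints. Lower bounds for values alone are known for noisy oracles [7] and, more recently, for exact ones [10, 19]. Dorn et al. [5] study saddle-point problems with values and partial gradients, and list a joint trade-off between those two budgets as open. We know of no earlier joint lower bound for (1).

### 1.1 Our contributions

We determine the trade-off up to logarithmic factors, for well-conditioned constraints in high dimension. The table omits logarithms and takes $\chi=2$. The lower bound requires condition (5) below.

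| | Products | Function values |
|---|---|---|
| zoSA [2] | $1/\varepsilon$ | $n/\varepsilon^2$ |
| Theorem 1, for $1\le\theta\le1/\varepsilon$ | $\theta/\varepsilon$ | at most $k/\varepsilon^2+n/(\theta^3\varepsilon)$ |
| Theorem 2, for $1\le\theta\ll1/\varepsilon$ | $\theta/\varepsilon$ | at least $k/\varepsilon^2+n/(\theta^3\varepsilon)$ |
| Proposition 1 | $1/\varepsilon^2$ | $k/\varepsilon^2$ |

At the product budget of zoSA, up to a logarithm, the term $n/\varepsilon^2$ can therefore be replaced by $k/\varepsilon^2+n/\varepsilon$, and this is optimal. Multiplying the products by $\theta$ divides the term containing $n$ by $\theta^3$. Section 4 derives a class of smooth plus non-smooth problems whose two oracle complexities do not separate.

The lower bound is the main contribution. It uses Nemirovski's shifted maximum of linear functions [15] together with a wall function, a device introduced by Bubeck et al. [3]. Our wall is different from theirs. It penalizes the distance to a hidden subspace of dimension about $n/2$, and it leaks information at every query. We show that finding each new direction along this wall still costs about $n/\ln n$ real numbers.

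The lower bound $k/\varepsilon^2$ for exact values is due to Zhang et al. [19]. We understand that their proof also rests on a posterior-mean estimate of the kind in Lemma 5, and we claim no novelty for that mechanism.

The upper bound combines three known tools: the local-entropy smoothing of [4] (see also [16, 18]), the sampler of Gopi, Lee and Liu [9], and accelerated stochastic approximation [11].

## 2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $U$ is $P_U$, and $P=P_{\ker A}$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The constants $c$, $C$ and those in $O(\cdot)$ are absolute, and a tilde hides logarithmic factors. Throughout, $0<\varepsilon\le1/2$ and $1\le k\le n$.

**Definition 1 (problem class).** The class $\mathcal P(n,k,\chi)$ consists of the pairs $(f,A)$ such that $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, $\dim\ker A\le k$, and the nonzero eigenvalues of $A^\top A$ lie in $[1,\chi]$.

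**Definition 2 (methods).** An $(N,T)$-method makes at most $N$ products $x\mapsto Ax$ or $y\mapsto A^\top y$ and at most $T$ value queries $x\mapsto f(x)$. It chooses them adaptively, in any order, by arbitrary measurable and possibly randomized rules. Queries may be infeasible, and all answers are exact.

**Definition 3 (complexity).** A point $\hat x$ is an $\varepsilon$-solution if $f(\hat x)\le f^*+\varepsilon$ and $\operatorname{dist}(\hat x,X)\le\varepsilon$. We denote by $T^*(N)$ the least $T$ such that some $(N,T)$-method returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of the class.

## 3 Main Result

### 3.1 Upper Bound

Let $p$ be the rescaled Chebyshev polynomial with $p(0)=1$ and $|p|\le\min\{\varepsilon,n^{-1/2}\}$ on $[1,\chi]$. Its degree is $O(\sqrt\chi\ln(n/\varepsilon))$. The symmetric matrix $B=p(A^\top A)$ satisfies
$$BP=P,\qquad\|B\|\le1,\qquad\|B-P\|\le\varepsilon,\qquad\operatorname{tr}B^2\le k+1.\tag{2}$$

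For $\lambda,\sigma>0$ and a standard Gaussian $\xi\in\mathbb R^n$, define
$$F(x)=-\frac{\sigma^2}{\lambda}\ln\mathbb E\exp\Big(-\frac{\lambda f(x+\sigma\xi)}{\sigma^2}\Big),\qquad\pi_x(dy)\propto\exp\Big(-\frac{\lambda f(y)+\frac12\|y-x\|^2}{\sigma^2}\Big)dy.\tag{3}$$

**Lemma 1.** The function $F$ is convex and $1/\lambda$-smooth, and $f-\lambda/2\le F\le f+\sigma\sqrt n$. If $y\sim\pi_x$, then $(x-y)/\lambda$ has mean $\nabla F(x)$ and covariance at most $(\sigma/\lambda)^2I$.

The covariance bound holds in every direction. After multiplication by $B$, the variance therefore depends on $k$ instead of $n$.

Fix $\theta\ge1$, let $C_0$ be the constant of Lemma 8, and put $\varepsilon_1=\varepsilon/22$. Set
$$\lambda=\frac{\varepsilon_1}{\theta^2},\quad\sigma=\min\Big\{\lambda,\frac{\varepsilon_1}{\sqrt n}\Big\},\quad\kappa=\frac{\lambda^2}{\sigma^2}=\max\Big\{1,\frac n{\theta^4}\Big\},\quad R=\Big\lceil\frac{\sqrt{C_0}\,\theta}{\varepsilon_1}\Big\rceil,\quad b=\Big\lceil\frac{C_0^2(k+1)}{\kappa R\varepsilon_1^2}\Big\rceil.\tag{4}$$

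**Algorithm 1.** Start from $z_0=\bar z_0=0$. Take $\gamma_t,\eta_t$ from Lemma 8 with $L=1/\lambda$ and $\varsigma^2=(k+1)/(b\kappa)$. For $t=1,\dots,R$:

1. Set $x_t=B\big((1-\gamma_t)\bar z_{t-1}+\gamma_tz_{t-1}\big)$.
2. Draw $y_1,\dots,y_b$ independently from $\pi_{x_t}$ with the sampler of Lemma 7, each to total variation accuracy $1/(10Rb)$.
3. Set $g_t=\lambda^{-1}B\big(x_t-\frac1b\sum_iy_i\big)$.
4. Let $z_t$ be the projection of $z_{t-1}-\eta_tg_t$ onto the unit ball, and set $\bar z_t=(1-\gamma_t)\bar z_{t-1}+\gamma_tz_t$.

Output $\hat x=B\bar z_R$.

**Theorem 1.** Let $1\le\theta\le1/\varepsilon$. On $\mathcal P(n,k,\chi)$, with probability at least $2/3$, Algorithm 1 returns an $\varepsilon$-solution within
$$O\Big(\frac{\theta\sqrt\chi}{\varepsilon}\ln\frac n\varepsilon\Big)\ \text{products}\qquad\text{and}\qquad O\Big(\Big(\frac k{\varepsilon^2}+\frac n{\theta^3\varepsilon}\Big)\ln^2\frac n\varepsilon\Big)\ \text{values}.$$

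At the upper end of this range, a mini-batch version of the two-point method removes the second term altogether.

**Proposition 1.** On $\mathcal P(n,k,\chi)$, an $\varepsilon$-solution can be found with probability at least $2/3$ using $O(\varepsilon^{-2}\sqrt\chi\ln(n/\varepsilon))$ products and $O(k/\varepsilon^2)$ values.

### 3.2 Lower Bound

In this section $n\ge2$ and
$$\frac1\varepsilon\le N\le\frac{c}{\varepsilon^2\ln n},\qquad n\ge k\ge C(N\ln n)^4,\tag{5}$$
with $c$ small enough and $C$ large enough.

**Parameters.** Put
$$S=\lceil100N\ln n\rceil,\quad\ell=\Big\lfloor\frac{(64\varepsilon)^{-2}}S\Big\rfloor,\quad K=S\ell,\quad a=\frac1{8\sqrt K},\quad\delta=\frac a{4S},\quad\tau=\frac1n,$$
$$k_0=\lceil C_1S^4\rceil,\quad d=n-k_0,\quad m=\lceil d/2\rceil,\quad q=\Big\lfloor\frac{c_1d\,\ell^2}{S^2\ln^3(2\ell)}\Big\rfloor.$$
We first fix a small $c_1$ and a large $C_1\ge1/c_1$, and then choose $c$ and $C$. Condition (5) then gives
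$$1\le\ell\le S,\qquad N\le K\le N^2,\qquad2K\le k_0\le\min\{k,d/100\},\qquad1\le q\le d.$$

**The random instance.** Take the following independent objects:

- a matrix $G\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries;
- standard Gaussian matrices $Z\in\mathbb R^{d\times d}$ and $Y_0,Y_1\in\mathbb R^{d\times k_0}$;
- a uniformly random orthonormal system $(\alpha_{s,j})_{s\le S,\,j\le\ell}$ in $\mathbb R^{k_0}$.

With $\Pi=P_{\ker G}$, define
$$Y=\frac{\Pi Y_0+\tau Y_1}{\sqrt d},\qquad H=G^\top G+\tau\Big(3I+\frac Z{\sqrt d}\Big),\qquad w(x)=\sqrt{(x^\top Hx)_+},\qquad v_{s,j}=Y\alpha_{s,j}.$$
The terms of size $\tau$ limit what an exact real answer can reveal about $G$.

Write points of $\mathbb R^n$ as $(x,\beta)\in\mathbb R^d\times\mathbb R^{k_0}$, and let $A(x,\beta)=x-Y\beta$. The objective depends on $x$ only, so we identify a value query with its $x$-part. Put
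$$h_0(x)=\max\{w(x)-2a,\ \|x\|-1\},\qquad h_s(x)=\max_{j\le\ell}\langle v_{s,j},x\rangle-s\delta\quad(1\le s\le S),$$
$$f_s=\tfrac14\max_{0\le i\le s}h_i,\qquad f=f_S.$$

We say that $x$ *passes stage* $s\ge1$ if $4f_s(x)\le-(s+\frac12)\delta$. Such a point passes all earlier stages. It also satisfies
$$\|x\|\le1,\qquad w(x)\le2a,\qquad\Big\langle\sum_{j}v_{s,j},x\Big\rangle\le-\frac{\ell\delta}2.\tag{6}$$

**Lemma 2.** There is an event $E_0$ of probability at least $0.99$ on which the following hold.

- The pair $(f,A)$ belongs to $\mathcal P(n,k,2)$.
- We have $\|Y\|\le1$, $\|H\|\le10$, and $w(x)\ge\|Gx\|$ for all $x$.
- Every point with $f\le f^*+\varepsilon$ passes stage $S$.

Fix a deterministic $(N,T)$-method with $T=Nq$. Extend it, with the same budgets, to arbitrary sequences of answers, and append its output as a last value query. *Run $s$* is its execution on $(f_s,A)$, and the *true run* is run $S$.

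Number all operations consecutively. Let $t_s$ be the time of the first value query of the true run that passes stage $s$, with $t_s=\infty$ if there is none. Put $t_0=0$.

**Lemma 3 (later stages are hidden).** There is an event $E_1$ of probability at least $0.99$ with the following property. On $E_0\cap E_1$, for every $s\ge1$, the true run and run $s$ coincide before time $t_s$, and they make the same query at time $t_s$ if $t_s<\infty$.

Along a run we maintain a subspace $U\subseteq\mathbb R^d$, initially $\{0\}$. A value query $x$ is an *escape* if
$$\|Gx\|<\tfrac15\operatorname{dist}(x,U).$$
After an escape, $U$ is replaced by $U+\mathbb Rx$. On $E_0$, a query that passes a stage and is not an escape lies within distance $10a$ of $U$.

**Lemma 4 (escapes are rare).** Let $E_2$ be the event that the true run has fewer than $r=\lceil28N\ln n\rceil$ escapes. Then $\mathbb P(E_0\setminus E_2)\le0.01$.

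The next lemma says that exact values of a maximum reveal little about the sum of its slopes.

**Lemma 5.** Let $\zeta_1,\dots,\zeta_\ell$ be independent standard Gaussian vectors. A deterministic procedure makes $q'$ adaptive queries $(z,o_1,\dots,o_\ell)$, each answered by $\max_j(o_j+\langle\zeta_j,z\rangle)$. It then outputs a vector $y$ with $\|y\|\le1$. For all $\ell,q'$ and in every dimension,
$$\mathbb E\Big\langle y,\sum_j\zeta_j\Big\rangle^2\le\ell+O\big(q'\ln^3(2\ell)\big).$$

Call stage $s$ *cheap* if $t_s<\infty$ and the interval $(t_{s-1},t_s]$ contains no product, no escape and at most $q$ value queries. Put $E=E_0\cap E_1\cap E_2$.

**Lemma 6.** For every $s$, $\mathbb P(E\cap\{\text{stage }s\text{ is cheap}\})\le1/20$.

Lemmas 4 and 6 use the wall in opposite ways. Lemma 4 uses that $G$ is hard to learn. The proof of Lemma 6 conditions on all of $G$, which is harmless because $\ker G$ still has dimension about $d/2$.

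**Theorem 2.** Assume (5). Suppose that on every instance of $\mathcal P(n,k,2)$ an $(N,T)$-method returns, with probability at least $2/3$, a point $\hat x$ with $f(\hat x)\le f^*+\varepsilon$, feasible or not. Then
$$T=\Omega\Big(\frac k{\varepsilon^2\ln^3n}+\frac n{N^3\varepsilon^4\ln^7n}\Big).\tag{7}$$

**Corollary 1.** Assume (5) and $N\ge C\varepsilon^{-1}\ln n$. On $\mathcal P(n,k,2)$,
$$T^*(N)=\widetilde\Theta\Big(\frac k{\varepsilon^2}+\frac n{N^3\varepsilon^4}\Big),$$
where the hidden factors are powers of $\ln n$.

Indeed, (5) gives $\ln(n/\varepsilon)\le2\ln n$, so Theorem 1 applies with $\theta=N\varepsilon/(C\ln n)$.

The curve ends abruptly. Just below $N\approx\varepsilon^{-2}$ the second term is still about $n\varepsilon^2$. By Proposition 1, it disappears once $N$ exceeds $\varepsilon^{-2}$ by a logarithmic factor.

## 4 From Affine Constraints to Composite Optimization

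For $(f,A)\in\mathcal P(n,k,2)$, consider the penalized problem
$$\min_{\|x\|\le1}\Psi(x)=f(x)+g(x),\qquad g(x)=\frac{\|Ax\|^2}{2\varepsilon}.\tag{8}$$
We use the mixed oracle of [2], which is zeroth-order for $f$ and first-order for $g$. The function $g$ is $L$-smooth with $L=2/\varepsilon$. Sliding therefore needs $O(\sqrt{L/\varepsilon})=O(1/\varepsilon)$ gradients.

**Corollary 2.** Consider finding an $\varepsilon$-minimizer of (8) with probability at least $2/3$.

1. The bounds of Theorem 1 and Proposition 1 hold with gradients of $g$ in place of products. In particular, $O(k/\varepsilon^2)$ values suffice.
2. Under (5), every method that calls the oracle of $g$ at most $N/2$ times needs the number of values in (7).

*Proof.* For $\|x\|\le1$ we have $Px\in X$ and $\|Ax\|\ge\|x-Px\|$. Hence
$$\Psi(x)\ge f^*-\|x-Px\|+\frac{\|x-Px\|^2}{2\varepsilon}\ge f^*-\frac\varepsilon2.$$

Both methods of Section 3.1 use $A$ only through $A^\top Ax=\varepsilon\nabla g(x)$, and they return points of the unit ball. Run with accuracy $\varepsilon/4$, they give $\Psi(\hat x)\le f^*+\varepsilon/4+\varepsilon/16\le\min\Psi+\varepsilon$.

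Conversely, $\min\Psi\le f^*$ and $g\ge0$, so every $\varepsilon$-minimizer of $\Psi$ has $f\le f^*+\varepsilon$. One oracle call for $g$ costs two products, and Theorem 2 applies. ∎

For example, let $k=\lceil\varepsilon^{-9}\rceil$, $n=\lceil\varepsilon^{-15}\rceil$ and $\varepsilon\to0$. One method needs $O(\varepsilon^{-1})$ gradients, and another needs $O(\varepsilon^{-11})$ values. However, every method with the first count needs $\widetilde\Omega(\varepsilon^{-16})$ values. Every method with the second count needs $\widetilde\Omega(\varepsilon^{-2})$ gradients, which is the rate without acceleration.

## 5 Discussion

In the regime of Corollary 1, affine constraints reduce the dimension that a derivative-free method pays for only if the method also pays in products. The rate of exchange is cubic, and the obstruction does not come from noise.

Several questions remain open.

- The lower bound is proved for bounded condition number. We do not show that the factor $\sqrt\chi$ in Theorem 1 is optimal along the whole curve.
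- We do not know how far the assumption $k\gtrsim(N\ln n)^4$ can be relaxed. Some such assumption is needed, since about $k$ projections reveal the kernel.
- The upper bound is stated for exact values. It does not cover the biased stochastic oracle of [2].
- The hard instance has a random constraint matrix and a non-separable objective. Theorem 2 therefore does not address the conjecture of [2] on the number of values per node in consensus problems.

# Appendix

## A Basic Facts

The following facts are standard. See [13] for the concentration inequalities and [14] for log-concave measures.

**F1 (Gaussian matrices).** Let $W$ be a standard Gaussian $p\times p'$ matrix with $p'\le p$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{p'}+t$ of $\sqrt p$. In particular, $\mathbb E\|W\|^2=O(p)$.

**F2 (spheres).** Let $\alpha$ be uniform on the unit sphere of a subspace of dimension at least $k_0/2$. For a fixed matrix $M$ and a fixed vector $z$,
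$$\mathbb E\|M\alpha\|^2\le\frac{2\|M\|_F^2}{k_0},\qquad\mathbb P\big(|\langle z,\alpha\rangle|>t\|z\|\big)\le2e^{-k_0t^2/4}.$$

**F3 (conditioning).** Suppose that a standard Gaussian vector is observed through adaptively chosen linear functionals. Given the results, its component orthogonal to these functionals is a standard Gaussian vector of the orthogonal complement.

**F4 (small balls).** If $\xi\sim\mathcal N(0,I_m/m)$, then $\mathbb P(\|z+\xi\|<1/5)\le(\sqrt e/5)^m\le e^{-m}$ for every $z$. To see this, multiply the maximal density by the volume of the ball.

**F5 (strongly log-concave laws).** Let $\zeta$ have density proportional to $e^{-V(z)-\|z\|^2/2}$ on an affine subspace, where $V$ is convex and may take the value $+\infty$. Let $\mu=\mathbb E\zeta$. Then $\operatorname{Cov}\zeta\preceq I$ and $\mathbb Ee^{\langle u,\zeta-\mu\rangle}\le e^{\|u\|^2/2}$ for all $u$. By Jensen's inequality, every event $D$ of positive probability satisfies
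$$\|\mathbb E[\zeta\mid D]-\mu\|\le\sqrt{2\ln(1/\mathbb P(D))}.$$

**F6 (log-concave densities).** Marginals of log-concave functions are log-concave (Prékopa's theorem). If a real random variable $\xi$ has a log-concave density $\rho$, then $\mathbb P(\rho(\xi)<e^{-u}\sup\rho)\le e^{-u}$ for all $u\ge0$.

## B Auxiliary Results

**Lemma 7** (special case of Theorem 2.3 in [9]). Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $\sqrt\kappa$-Lipschitz with $\kappa\ge1$, and let $0<\eta<1/2$. One can draw a point within total variation distance $\eta$ of the density proportional to $e^{-\phi(z)-\|z\|^2/2}$. The expected number of values of $\phi$ is $O(\kappa\ln^2(\kappa(n+\kappa)/\eta))$.

Here the sampler starts at $0$, which is within $\sqrt\kappa$ of the mode.

**Lemma 8** ([11]). Let $\Phi$ be convex and $L$-smooth on the unit ball. Suppose that, given the past, $g_t$ is an unbiased estimate of $\nabla\Phi((1-\gamma_t)\bar z_{t-1}+\gamma_tz_{t-1})$ with variance at most $\varsigma^2$. Run Step 4 of Algorithm 1 with
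$$\gamma_t=\frac2{t+1},\qquad\eta_t=\frac{t+1}2\min\Big\{\frac1{2L},\frac{\sqrt3}{\varsigma(R+2)^{3/2}}\Big\}.$$
Then $\mathbb E\Phi(\bar z_R)-\min_{\|z\|\le1}\Phi(z)\le C_0(L/R^2+\varsigma/\sqrt R)$ for an absolute constant $C_0\ge1$.

## C Missing Proofs from Section 3.1

### C.1 Proof of Lemma 1

Up to an additive constant, $F(x)$ is $-\sigma^2/\lambda$ times the logarithm of the normalizing integral of $\pi_x$. Differentiating under the integral gives
$$\nabla F(x)=\frac{x-\mathbb E_{\pi_x}y}\lambda,\qquad\nabla^2F(x)=\frac1\lambda\Big(I-\frac{\operatorname{Cov}_{\pi_x}y}{\sigma^2}\Big).$$
By F5, $0\preceq\operatorname{Cov}_{\pi_x}y\preceq\sigma^2I$. This proves convexity, smoothness and the covariance bound.

Jensen's inequality gives $F(x)\le\mathbb Ef(x+\sigma\xi)\le f(x)+\sigma\sqrt n$. For $u\in\partial f(x)$ we have $f(x+\sigma\xi)\ge f(x)+\sigma\langle u,\xi\rangle$. Inserting this in (3) gives $F(x)\ge f(x)-\lambda\|u\|^2/2\ge f(x)-\lambda/2$. ∎

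### C.2 Proof of Theorem 1

Suppose first that the samples are exact. The function $\Phi(z)=F(Bz)$ is convex and $1/\lambda$-smooth. By Lemma 1 and (2), $g_t$ is an unbiased estimate of its gradient, with variance at most $\operatorname{tr}B^2/(b\kappa)\le\varsigma^2$.

Lemma 8 and (4) give $\mathbb E\Phi(\bar z_R)-\min\Phi\le2\varepsilon_1$. With probability at least $0.9$, the gap is therefore at most $20\varepsilon_1$. A solution $x^*$ of (1) satisfies $Bx^*=x^*$, so on this event
$$f(\hat x)\le\Phi(\bar z_R)+\lambda/2\le F(x^*)+21\varepsilon_1\le f^*+22\varepsilon_1=f^*+\varepsilon.$$
Moreover, $P\bar z_R\in X$ and $\|\hat x-P\bar z_R\|\le\varepsilon$.

The actual samples can be coupled with exact ones so that all $Rb$ of them agree with probability at least $0.9$.

The substitution $y=x+\sigma z$ brings $\pi_x$ to the form in Lemma 7, with $\kappa$ as in (4). The expected number of values is thus $O(Rb\kappa\ln^2(n/\varepsilon))$. Since $\theta\le1/\varepsilon$,
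$$Rb\kappa=O\Big(\frac k{\varepsilon^2}+R\kappa\Big)=O\Big(\frac k{\varepsilon^2}+\frac\theta\varepsilon+\frac n{\theta^3\varepsilon}\Big)=O\Big(\frac k{\varepsilon^2}+\frac n{\theta^3\varepsilon}\Big).$$
The number of values exceeds ten times its expectation with probability at most $0.1$. The total failure probability is at most $0.3$.

Finally, $B$ is applied $2R+1$ times, which gives the number of products. ∎

### C.3 Proof of Proposition 1

Put $\sigma=\varepsilon/(2\sqrt n)$ and $\Phi(z)=\mathbb Ef(Bz+\sigma\xi)$. This function is convex and 1-Lipschitz, and $0\le\Phi(z)-f(Bz)\le\varepsilon/2$. An unbiased estimate of $\nabla\Phi(z)$ is $\psi(\xi)B\xi$, where
$$\psi(\xi)=\frac{f(Bz+\sigma\xi)-f(Bz-\sigma\xi)}{2\sigma}.$$

The function $\psi$ is odd and 1-Lipschitz, so Gaussian concentration gives $\mathbb E\psi^4=O(1)$. Also $\mathbb E\|B\xi\|^4\le3(\operatorname{tr}B^2)^2$. By the Cauchy–Schwarz inequality, the estimate has second moment $O(k)$.

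The average of $k$ independent copies has second moment $O(1)$. It costs $2k$ values and two applications of $B$. After $O(\varepsilon^{-2})$ steps of projected stochastic gradient descent on the unit ball, the averaged iterate $\bar z$ has expected gap at most $\varepsilon/6$. By Markov's inequality and (2), $B\bar z$ is an $\varepsilon$-solution with probability at least $2/3$. ∎

## D Missing Proofs from Section 3.2

In this section the constants in $O(\cdot)$ do not depend on $c_1$ or $C_1$.

### D.1 Proof of Lemma 2

Let $V\in\mathbb R^{d\times K}$ have columns $v_{s,j}$. Let $E_0$ be the event that
$$\|G\|\le3,\qquad\|Z\|,\|Y_1\|\le3\sqrt d,\qquad\|Y\|\le1,\qquad\|V^\top V-\tfrac12I\|\le\frac1{4\sqrt K}.$$

Given $G$, the matrix $\Pi Y_0$ is a standard Gaussian $(d-m)\times k_0$ matrix in an orthonormal basis of $\ker G$. Since $k_0\le d/100$, F1 gives the first four bounds with probability $1-e^{-\Omega(d)}$. By F1 again, with probability at least $0.995$ the singular values of $V$ are within $O(\sqrt{K/d})$ of $1/\sqrt2$. This gives the last bound, because $d\ge C_1K^2$. Hence $\mathbb P(E_0)\ge0.99$.

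On $E_0$ we have $\|H\|\le10$ and
$$\|Gx\|^2\le x^\top Hx\le\|Gx\|^2+6\tau\|x\|^2.$$
Thus $w$ is a seminorm with $\|Gx\|\le w(x)\le4\|x\|$, and $f$ is convex and 1-Lipschitz. The kernel of $A$ has dimension $k_0\le k$. The spectrum of $AA^\top=I+YY^\top$ lies in $[1,2]$.

Put $\beta^\circ=-\frac1{2\sqrt K}\sum_{s,j}\alpha_{s,j}$ and $x^\circ=Y\beta^\circ$. Both have norm at most $1/2$, so $(x^\circ,\beta^\circ)$ is feasible. The bound on $V^\top V$ gives
$$\langle v_{s,j},x^\circ\rangle\le-\frac1{4\sqrt K}+\frac1{8\sqrt K}=-a.$$
Since $G\Pi=0$, we have $\|Gx^\circ\|\le9\tau/2$. Hence $w(x^\circ)^2\le2\tau\le a^2$, and $f^*\le-a/4$.

A point that does not pass stage $S$ has $f>-(S+\frac12)\delta/4\ge-a/8$. Its gap exceeds $a/8=1/(64\sqrt K)\ge\varepsilon$. ∎

### D.2 Proof of Lemma 3

Let $E_1$ be the event that for all $1\le s<i\le S$, all $j$, and all value queries $x$ of run $s$,
$$|\langle v_{i,j},x\rangle|=|\langle\alpha_{i,j},Y^\top x\rangle|\le\tfrac\delta4\|Y^\top x\|.$$

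Run $s$ is determined by $G,Z,Y$ and the vectors $\alpha$ of stages at most $s$. Given these, F2 applies to $\alpha_{i,j}$. Each inequality therefore fails with probability at most $2e^{-k_0\delta^2/64}$. We have $k_0\delta^2=\Omega(C_1S^2/K)=\Omega(C_1\ln^2n)$, and there are at most $SK(T+1)\le n^4$ inequalities. Hence $\mathbb P(E_1)\ge0.99$.

Work on $E_0\cap E_1$. Let $x$ be a query of run $s$ that does not pass stage $s$, and let $i>s$.

- If $\|x\|\le2$, then $h_i(x)\le\delta/2-(s+1)\delta<4f_s(x)$.
- If $\|x\|>2$, then $h_i(x)\le\|x\|/4\le\|x\|-1\le h_0(x)$.

In both cases $f(x)=f_s(x)$. Products have the same answers in the two runs, so induction on time proves the claim. ∎

### D.3 Proof of Lemma 4

**A fixed sequence.** Consider $T+1$ points chosen independently of $G$, and fix the positions of the first $r$ escapes. Call the points at these positions $x_1,\dots,x_r$, and let $\Delta_i=\operatorname{dist}(x_i,\operatorname{span}(x_1,\dots,x_{i-1}))$.

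Given $Gx_1,\dots,Gx_{i-1}$, the vector $Gx_i$ is Gaussian with covariance $\Delta_i^2I/m$. By F4, the inequality $\|Gx_i\|<\Delta_i/5$ has conditional probability at most $e^{-m}$. Summing over the positions, a fixed sequence has at least $r$ escapes with probability at most
$$(T+1)^re^{-mr}.\tag{9}$$

**Reduction to linear measurements.** Condition on all the $\alpha_{s,j}$. The function $f$ is a maximum of $K+2$ pieces. For a list $\iota$ of $T$ pieces, define the *$\iota$-run* by answering the $t$-th value query with the value of the piece $\iota_t$. The true run is one of these $(K+2)^T$ runs.

Regard $\omega=(H,Y)$ as a vector in $\mathbb R^{d^2+dk_0}$. In the $\iota$-run, each value is determined by at most one linear functional of $\omega$, and each product by at most $d$ of them.

Orthonormalize these functionals as they appear. Whenever one is redundant or missing, use a new orthogonal functional instead. The $\iota$-run is then determined by the results $y\in\mathbb R^J$ of exactly $J=T+Nd\le2Nd\le d^2$ adaptively chosen orthonormal functionals. For fixed $(\iota,y)$, its queries do not depend on $G$.

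**Counting the transcripts.** Given $(G,Y_0)$, the vector $\omega$ is Gaussian with covariance $\nu^2I$, where $\nu=\tau/\sqrt d\ge n^{-3/2}$. By F3, the conditional density of $y$ is at most $(2\pi\nu^2)^{-J/2}$. On $E_0$ we have $\|\omega\|\le11\sqrt d\le n$, so $y\in[-n,n]^J$.

Replace the conditional density by its bound and integrate over $G$ first, using (9). The probability that $E_0$ holds and the $\iota$-run has at least $r$ escapes is at most
$$(2\pi\nu^2)^{-J/2}(2n)^J(T+1)^re^{-mr}\le n^{5J/2}(T+1)^re^{-mr}.$$

Now sum over $\iota$. We have $K+2\le n$, $T\le Nd$ and $\ln(T+1)\le d/4$. Therefore
$$\mathbb P(E_0\setminus E_2)\le\exp\big(6Nd\ln n-rd/4\big)\le e^{-Nd\ln n}\le0.01.\qquad∎$$

### D.4 Proof of Lemma 5

With each answer, reveal also the smallest maximizing index. We claim that the $\zeta_j$ are independent given the history. Moreover, the conditional law $\pi_j$ of each is a standard Gaussian law on an affine subspace, restricted to a convex set.

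To check this by induction, put $\xi_j=o_j+\langle\zeta_j,z\rangle$, and suppose that the next answer has index $i$ and value $t$. Then $\pi_i$ is conditioned on $\xi_i=t$. Every other $\pi_j$ is conditioned on an event $D_j$, which is $\{\xi_j<t\}$ for $j<i$ and $\{\xi_j\le t\}$ for $j>i$. Almost surely, both operations preserve the stated form.

Let $\mu_j$ be the mean of $\pi_j$. The sum $\sum_j\mu_j$ is a martingale that starts at $0$. We bound one of its increments, conditionally on the history.

**The maximizing index.** If $\xi_j$ is constant under $\pi_j$, conditioning on it changes nothing. Otherwise $\xi_j$ has a log-concave density $\rho_j$. Put
$$\mu_j(t)=\mathbb E[\zeta_j\mid\xi_j=t],\qquad L_j(t)=\ln\frac{\sup\rho_j}{\rho_j(t)},$$
$$\varphi(t,u)=\ln\Big(\rho_j(t)\,\mathbb E\big[e^{\langle u,\zeta_j\rangle-\|u\|^2/2}\mid\xi_j=t\big]\Big).$$

Up to a constant factor, $e^{\varphi(t,u)}$ is the integral of $e^{-\|\zeta-u\|^2/2}$ over the slice at level $t$ of a convex set. By Prékopa's theorem, $\varphi$ is jointly concave. Concavity and Jensen's inequality give
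$$2\ln\sup\rho_j\ge\varphi(t,u)+\varphi(t',-u)\ge\ln\rho_j(t)+\ln\rho_j(t')+\langle u,\mu_j(t)-\mu_j(t')\rangle-\|u\|^2.$$
Optimizing over $u$, we obtain $\|\mu_j(t)-\mu_j(t')\|^2\le4L_j(t)+4L_j(t')$.

By F6, $\mathbb EL_j(\xi_j)\le1$ and $\mathbb E\max_jL_j(\xi_j)\le1+\ln\ell$. Averaging over $t'$ gives $\|\mu_j(t)-\mu_j\|^2\le4L_j(t)+4$. The change in the mean of the maximizing index therefore has second moment $O(\ln(2\ell))$.

**The other indices.** For $j\ne i$, put $p_j=\pi_j(D_j)$ and $e_j=\ln(1/p_j)$. Let $\Delta_j$ be the norm of the change in $\mu_j$. We claim that
$$\Delta_j\le4e_j\sqrt{\ln(2\ell)}+1/\ell.\tag{10}$$

If $p_j\le1/2$, then F5 gives $\Delta_j\le\sqrt{2e_j}\le2e_j$.

If $p_j>1/2$, put $u=1-p_j\le e_j$. The case $u=0$ is trivial. Otherwise, applying F5 to the complement of $D_j$ gives $\Delta_j\le2u\sqrt{2\ln(1/u)}$. For $u\ge(2\ell)^{-2}$, this is at most $4e_j\sqrt{\ln(2\ell)}$. For smaller $u$, it is at most $2\sqrt u\le1/\ell$. This proves (10).

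For a fixed $i$ and given $\xi_i$, the probability that $i$ is the revealed index is $\prod_{j\ne i}p_j$. Summing over $i$, the total $\sum_{j\ne i}e_j$ at the revealed index exceeds $u$ with probability at most $\ell e^{-u}$. Its second moment is thus $O(\ln^2(2\ell))$. By (10), $\sum_{j\ne i}\Delta_j$ has second moment $O(\ln^3(2\ell))$.

**Conclusion.** Martingale increments are orthogonal, so after $q'$ queries $\mathbb E\|\sum_j\mu_j\|^2=O(q'\ln^3(2\ell))$. Given the final history, $y$ is fixed. By independence and F5, $\langle y,\sum_j\zeta_j\rangle$ then has variance at most $\ell$. ∎

### D.5 Proof of Lemma 6

Fix $s$. Write $\alpha_j=\alpha_{s,j}$, $v_j=v_{s,j}$ and $\bar v=\sum_jv_j$. For $s=1$, "run $s-1$" means the empty run.

Let $\mathcal F$ be generated by $G$, $Z$, all the vectors $\alpha$, the vectors $v_{i,j}$ with $i<s$, and the answers to all products of run $s-1$. Then run $s-1$ is $\mathcal F$-measurable. It is also a function of $G,Z,Y$ and the vectors $\alpha$ of stages before $s$. Given the latter variables, F2 applies to each $\alpha_j$ and to $\ell^{-1/2}\sum_j\alpha_j$.

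**Step 1: the new slopes are almost independent of the past.** Put $\Sigma=\Pi+\tau^2I\preceq2I$. We can write $Y=\Sigma^{1/2}W/\sqrt d$, where $W$ is standard Gaussian and independent of $G$, $Z$ and all the vectors $\alpha$.

The information about $W$ in $\mathcal F$ consists of adaptively chosen products $W\beta$ and $W^\top z$. Let $\mathcal A$ and $\mathcal Z$ be the spans of these vectors $\beta$ and $z$. Then $\dim\mathcal A+\dim\mathcal Z\le K+N\le2K$. Put
$$Q=I-P_{\mathcal Z},\qquad\overline W=W-QW(I-P_{\mathcal A}).$$
Note that $\|\overline W\|_F^2\le2K\|W\|^2$.

By F3, the vectors $v_j$ are jointly Gaussian given $\mathcal F$. Their means are $\Sigma^{1/2}\overline W\alpha_j/\sqrt d$, and their covariance is $\Gamma\otimes\Sigma'$, where
$$\Gamma_{jj'}=\langle\alpha_j,(I-P_{\mathcal A})\alpha_{j'}\rangle,\qquad\Sigma'=\Sigma^{1/2}Q\Sigma^{1/2}/d.$$

Let $\gamma=(1-\sum_j\|P_{\mathcal A}\alpha_j\|^2)_+$. Then $\gamma I\preceq\Gamma\preceq I$, and F2 gives $\mathbb E(1-\gamma)\le4\ell K/k_0$. On an enlarged probability space, we can therefore write
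$$v_j=u_j+\Lambda\zeta_j,\qquad\Lambda=\sqrt{\gamma/d}\;\Sigma^{1/2}Q,\qquad\|\Lambda\|^2\le2/d.\tag{11}$$
Here the $\zeta_j$ are independent standard Gaussian vectors, independent of $\mathcal F$ and of $(u_j)$. Given $\mathcal F$, the vectors $u_j$ have the means above and covariance $(\Gamma-\gamma I)\otimes\Sigma'$.

Put $\bar u=\sum_ju_j$. Using F1, F2 and $\operatorname{tr}\Sigma'\le2$, we get
$$\mathbb E\|\bar u\|^2\le\frac2d\cdot\frac{2\ell}{k_0}\,\mathbb E\|\overline W\|_F^2+2\ell\,\mathbb E(1-\gamma)=O\Big(\frac{\ell^2K}{k_0}\Big).\tag{12}$$

**Step 2: an auxiliary experiment.** Follow run $s-1$ up to its first query that passes stage $s-1$, and leave that query unanswered. For $s=1$, start at the beginning.

Let $U$ be the span of the escapes so far, counting that query if it is one. If there is no such query, or if $\dim U>S$, put $U=\{0\}$, output $y=0$ and stop. By F1 and F2,
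$$\mathbb E\|P_U\bar v\|^2\le\frac{2\ell}{k_0}\,\mathbb E\|P_UY\|_F^2=O\Big(\frac{\ell S}{k_0}\Big).\tag{13}$$

Now continue the method, answering value queries with $f_s$. Stop after $q+1$ answers or at the first request for a product. Let $x$ be the first of these queries that passes stage $s$. If it exists and $\|x-P_Ux\|\le10a$, output $y=x-P_Ux$. Otherwise output $y=0$.

Given $\mathcal F$ and $(u_j)$, the answer at a point $x'$ is determined by
$$\max_j\big(\langle u_j,x'\rangle+\langle\zeta_j,\Lambda^\top x'\rangle\big).$$
So Lemma 5 applies. Since $\|\Lambda^\top y\|^2\le200a^2/d$, it gives
$$\mathbb E\Big\langle\Lambda^\top y,\sum_j\zeta_j\Big\rangle^2=O\Big(\frac{a^2}d\big(\ell+q\ln^3(2\ell)\big)\Big).\tag{14}$$

**Step 3: comparison with the true run.** Suppose that $E$ holds and stage $s$ is cheap. By Lemma 3, the experiment follows the true run up to time $t_s$, and $\dim U<r\le S$. Its point $x$ is therefore the query at time $t_s$.

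No escape occurs in $(t_{s-1},t_s]$. By (6),
$$\operatorname{dist}(x,U)\le5\|Gx\|\le5w(x)\le10a,$$
so $y=x-P_Ux$. Now (6) and (11) imply
$$\frac{\ell\delta}2\le|\langle\bar v,x\rangle|\le\|P_U\bar v\|+10a\|\bar u\|+\Big|\Big\langle\Lambda^\top y,\sum_j\zeta_j\Big\rangle\Big|.$$

Apply Markov's inequality to the square of the right-hand side, using (12)–(14). Recall that $\delta=a/(4S)$ and $a^2=1/(64S\ell)$. The probability in question is at most
$$O\Big(\frac{S^4}{k_0}+\frac{KS^2}{k_0}+\frac{S^2}{\ell d}+\frac{qS^2\ln^3(2\ell)}{\ell^2d}\Big)=O\Big(\frac1{C_1}+c_1\Big).$$
This is at most $1/20$ for a suitable choice of $c_1$ and $C_1$. ∎

### D.6 Proof of Theorem 2

It suffices to prove the two terms of (7) separately.

**The term containing $n$.** Consider a deterministic $(N,Nq)$-method. Suppose that $E$ holds and the output has $f\le f^*+\varepsilon$. By Lemma 2, $t_0\le t_1\le\dots\le t_S<\infty$.

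The intervals $(t_{s-1},t_s]$ are disjoint. If a stage is not cheap, its interval contains a product, an escape, or more than $q$ value queries. The number of such stages is at most
$$N+r+\frac{Nq+1}q\le\frac S2.$$
So at least $S/2$ stages are cheap. By Lemma 6 and Markov's inequality, this happens together with $E$ with probability at most $0.1$. Since $\mathbb P(E)\ge0.97$, the method succeeds with probability at most $0.13$.

Averaging over the random seed gives the same bound for randomized methods. A method satisfying the hypothesis of the theorem succeeds on the random instance with probability at least $\frac23\mathbb P(E_0)>0.13$. Hence $T>Nq$.

Finally, $d\ge n/2$, $\ell=\Omega(\varepsilon^{-2}/S)$ and $S=O(N\ln n)$. Therefore
$$Nq=\Omega\Big(\frac{Nn}{\varepsilon^4S^4\ln^3n}\Big)=\Omega\Big(\frac n{N^3\varepsilon^4\ln^7n}\Big).$$

**The term containing $k$.** A bound of this order is known from [19]. We derive it from Lemma 5 for completeness.

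Let $A$ be a fixed coordinate projector with kernel $\mathbb R^k$, and put $\ell'=\lfloor(16\varepsilon)^{-2}\rfloor$. For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{\ell'}\in\mathbb R^k\subseteq\mathbb R^n$, define
$$f(x)=\max\Big\{\|x\|-2,\ \max_j\frac{\langle\zeta_j,x\rangle}{2\sqrt k}\Big\}.$$

By F1 and (5), with probability at least $0.99$ the matrix with columns $\zeta_j$ has all its singular values in $[\sqrt k/2,2\sqrt k]$. On this event $f$ is 1-Lipschitz. Also, the equations $\langle\zeta_j,x\rangle=-\frac12\sqrt{k/\ell'}$ have a feasible solution, so $f^*\le-1/(4\sqrt{\ell'})$.

A successful output then has $f(\hat x)\le-1/(8\sqrt{\ell'})$. Hence $\|\hat x\|\le2$ and $\langle\sum_j\zeta_j,\hat x\rangle\le-\sqrt{k\ell'}/4$. By Lemma 5 and Markov's inequality, this has probability at most
$$\frac{64\big(\ell'+O(T\ln^3(2\ell'))\big)}{k\ell'}.$$
Since $k$ is large, success with probability $2/3$ forces $T=\Omega(k\varepsilon^{-2}/\ln^3n)$. ∎
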